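# On the strength of single-scenario cuts for stochastic lot sizing with capacity acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-stage stochastic lot sizing with capacity acquisition, one capacity level is bought before demand is known, and production is then planned separately in each scenario. Guo and Zhang propose to strengthen this model by separating valid inequalities scenario by scenario. We determine how far this approach can be taken. For nonnegative costs and finitely many scenarios, the optimal value is at most $\rho=\sqrt e/(2\sqrt e-2)\approx 1.2707$ times the bound given by all single-scenario cuts. This constant is best possible, even with four periods and deterministic costs. It is therefore also the exact worst-case ratio of the dual decomposition bound. The proof combines a randomized choice of capacity with exchange arguments between plans of different capacities. We also show that the worst-case ratio for cuts on at most $k$ scenarios lies between $1+1/(4k+3)$ and $1+1/k$.

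**Keywords:** capacitated lot sizing; capacity acquisition; stochastic integer programming; valid inequalities; integrality gap

**Mathematics Subject Classification:** 90C11, 90C15, 90B30

## 1. Introduction

A firm usually commits to a production capacity before it knows its demand. A larger capacity costs more, but it allows larger lots and fewer setups. Because setups are saved one at a time, the operating cost is a nonconvex function of the capacity, and different demand scenarios favor different capacity levels. This paper measures how much a relaxation loses when it removes this nonconvexity in each scenario separately.

Lot sizing with a given constant capacity is well understood. Florian and Klein [1] solve it in polynomial time, and Pochet and Wolsey [2] derive valid inequalities for it. For lot sizing with capacity acquisition (CALS), Atamtürk and Hochbaum [3] reduce the choice of capacity to polynomially many candidates, and Li and Meissner [4] give a heuristic for convex acquisition costs. Guo and Zhang [5] study the convex hull of CALS and introduce two families of $(\ell,S,A,B)$ inequalities. In their Section 5.1, they formulate a two-stage stochastic model and propose to separate these inequalities within each scenario. They leave open both a complete description of the deterministic hull and the further use of its structure under uncertainty.

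A complete description, applied to every scenario, would give the strongest possible version of their proposal. Carøe and Schultz [6] show that the resulting bound equals the Lagrangian bound obtained by relaxing nonanticipativity. Chen and Luedtke [7] show that it also equals the bound given by all Lagrangian cuts. The closest worst-case analysis that we know is due to Dey et al. [8]. For scenario-specific cuts in two-stage packing and covering programs with $M$ scenarios, they obtain the tight ratios $(2M-1)/M$ and $M$, respectively. Dey et al. [9] analyze dual decomposition on random packing programs, and Sandıkçı et al. [10] obtain bounds from groups of scenarios. These results do not determine the ratio for CALS.

We prove that, for nonnegative costs, the worst-case ratio for two-stage stochastic CALS is exactly
$$\rho=\frac{\sqrt e}{2\sqrt e-2}=1.27074\ldots$$
Thus, no improvement of the inequalities in [5] that is applied scenario by scenario can guarantee a root gap below $1-1/\rho\approx21.3\%$ of the optimum. Conversely, the complete family of single-scenario cuts guarantees this gap for every horizon and every number of scenarios.

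The upper bound is the main part of the work. It uses a random threshold of the kind familiar from rent-or-buy problems (Karlin et al. [11]). If one knows only that the operating cost is nonnegative and nonincreasing, this technique gives $e/(e-1)\approx1.582$, and nothing better is true. To reach $\rho$, we show how to build inexpensive plans at intermediate capacities from a plan with small lots and a plan with large lots. One of our three constructions uses a random shift, a standard device in inventory approximation algorithms (see Levi et al. [12]).

Section 2 defines the model and its relaxations. Section 3 proves the main theorem. Section 4 treats cuts on several scenarios, and Section 5 concludes.

## 2. Problem description and mathematical model

We follow the notation of [5]. The periods are $N=\{1,\dots,n\}$, and $\Omega$ is a finite set of scenarios with probabilities $\pi_\omega>0$. A unit of capacity costs $a\ge0$ per period. Scenario $\omega$ has demands $d^\omega_t>0$ and nonnegative production, holding and setup costs $p'^{\,\omega}_t$, $h^\omega_t$ and $f^\omega_t$. These assumptions hold throughout the paper. We write $d_{ij}=\sum_{t=i}^jd_t$ and $r^+=\max\{r,0\}$, and we omit $\omega$ when a single scenario is considered.

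Let $X^\omega$ be the set of points $(C,\mathbf x,\mathbf y)$ that satisfy
$$s_t:=\sum_{i=1}^t x_i-d_{1t}\ge0\quad(t\in N),\qquad s_n=0,\tag{2.1}$$
$$0\le x_t\le C,\qquad x_t\le d_{tn}y_t,\qquad y_t\in\{0,1\}\quad(t\in N).\tag{2.2}$$
The operating cost of a plan is $c_\omega(\mathbf x,\mathbf y)=\sum_{t\in N}(p'_tx_t+h_ts_t+f_ty_t)$. The two-stage problem is
$$z^*=\min\Big\{naC+\sum_{\omega\in\Omega}\pi_\omega c_\omega(\mathbf x^\omega,\mathbf y^\omega)\ :\ (C,\mathbf x^\omega,\mathbf y^\omega)\in X^\omega,\ \omega\in\Omega\Big\}.\tag{2.3}$$
Model (5.1)–(5.7) of [5], with nonnegative costs, is the case $h=0$. We keep the holding costs so that our ratios also apply to the true cost, with no constant omitted.

For $T\subseteq\Omega$, let $X^T$ be the set of points $(C,(\mathbf x^\omega,\mathbf y^\omega)_{\omega\in T})$ that satisfy the constraints of the scenarios in $T$. A *$k$-scenario cut* is a linear inequality that is valid for some $X^T$ with $|T|\le k$. Let $z_k$ be the minimum of the objective in (2.3) subject to all such cuts, that is, subject to
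$$(C,(\mathbf x^\omega,\mathbf y^\omega)_{\omega\in T})\in\operatorname{conv}(X^T)\qquad\text{for all }T\subseteq\Omega\text{ with }|T|\le k.\tag{2.4}$$
The scenario-wise $(\ell,S,A,B)$ inequalities are single-scenario cuts, so their bound is at most $z_1$.

Finally, we define the value function
$$\varphi_\omega(C)=\min\{c_\omega(\mathbf x,\mathbf y):(C,\mathbf x,\mathbf y)\in X^\omega\},$$
with $\varphi_\omega(C)=\infty$ if no plan exists. It is nonnegative and nonincreasing. For $r>0$, the function $C\mapsto\varphi_\omega(rC)$ is again a value function of this kind, obtained by changing the unit in which quantities are measured.

## 3. The worst-case gap of single-scenario cuts

**Theorem 1.** *Every instance of (2.3) with nonnegative costs satisfies $z^*\le\rho z_1$. More precisely, if a point satisfies all single-scenario cuts and has capacity $\bar C$ and cost $\bar z$, then (2.3) has a solution with capacity in $[\bar C,\sqrt e\,\bar C]$ and cost at most $\rho\bar z$. The supremum of $z^*/z_1$ equals $\rho$, even over instances with four periods and deterministic costs.*

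The source of the gap has a simple interpretation. In the relaxation, each scenario may mix plans with different capacities, provided that their average is $\bar C$. Different scenarios may use different mixtures, whereas a feasible solution needs one capacity for all of them.

We use the constants
$$V=\sqrt e,\qquad \gamma=\rho-1,\qquad \beta=2\rho-1=\frac{2\rho}{V}.$$
All numerical estimates below follow from $1.648<V<1.649$ and $1.2707<\rho<1.2708$.

### 3.1. A family of worst-case instances

For an integer $M\ge1$, let instance $\mathcal I_M$ have $n=4$, $na=1$, and equally likely scenarios $\omega=1,\dots,M$. Its data are
$$D_\omega=1+\frac{\omega}{M},\qquad d^\omega_t=\frac{D_\omega}4,\qquad \mathbf f=(0,1,1,1),\qquad \mathbf p'=\mathbf h=\mathbf 0.$$
The *one-lot plan* of scenario $\omega$ produces $D_\omega$ in period 1 and costs $0$. The *two-lot plan* produces $D_\omega/2$ in each of periods 1 and 3 and costs $1$.

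**Proposition 2.** *Instance $\mathcal I_M$ has $z^*=2$, and $\limsup_{M\to\infty}z_1\le2/\rho$.*

*Proof.* A capacity $C$ is feasible for all scenarios if and only if $C\ge1/2$. Scenario $\omega$ needs at least $\lceil D_\omega/C\rceil$ setups, of which only one is free. Also, $\Pr(D_\omega>w)\ge2-w$ for $w\in[1,2]$.

If $1\le C\le2$, the total cost is at least $C+\Pr(D_\omega>C)\ge2$. If $1/2\le C<1$, it is at least $C+1+\Pr(D_\omega>2C)\ge3-C>2$. Capacities above 2 cost more than 2, and $C=2$ gives cost 2. Thus, $z^*=2$.

Now let $\bar C=2/V\in(1,2)$. If $D_\omega\le\bar C$, use the one-lot plan with capacity $\bar C$. Otherwise, give weight $2(1-\bar C/D_\omega)\in(0,1)$ to the two-lot plan with capacity $D_\omega/2$, and the remaining weight to the one-lot plan with capacity $D_\omega$. The average capacity is $\bar C$, so this point satisfies (2.4) with $k=1$. As $M\to\infty$, its cost tends to
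$$\bar C+\int_{\bar C}^2 2\Big(1-\frac{\bar C}{D}\Big)dD=4-\bar C-2\bar C\ln\frac2{\bar C}=4-\frac4V=\frac2\rho.\qquad\square$$

**Remark** Every capacity used in these mixtures is at least $1/2$, so each plan extends to a feasible solution of the whole instance. The fractional point therefore satisfies every inequality that is valid for $X^\Omega$ and involves only $C$ and the variables of one scenario. The lower bound thus holds even if such cuts are derived from the data of all scenarios.

**Example** For $M=4$, the same mixtures with $\bar C=5/4$ cost $\frac54+\frac14\big(0+\frac13+\frac47+\frac34\big)=\frac{559}{336}$. Four scenarios already give $z^*/z_1>1.2$.

### 3.2. Exchanging production between two plans

Fix one scenario and two capacities $0<u<v$ with $\varphi(u)<\infty$, and let $L=v-u$. Let $(\mathbf x^u,\mathbf y^u)$ and $(\mathbf x^v,\mathbf y^v)$ be optimal plans for these capacities, with stocks $\mathbf s^u$ and $\mathbf s^v$. We will reduce the large lots of the second plan by moving production into periods used by the first.

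Call period $j$ a *donor* if $x^v_j>u$, and call period $i$ a *receiver* if $x^u_i>x^v_i$. No period is both. From now on, $j$ ranges over donors and $i$ over receivers. Define
$$R^+_t=\sum_{r\le t}(x^v_r-x^u_r)^+,\qquad R^-_t=\sum_{r\le t}(x^u_r-x^v_r)^+.$$
Then $R^+_t-R^-_t=s^v_t-s^u_t$, and in particular $R^+_n=R^-_n$. We assign to receivers and donors the real intervals
$$I_i=[R^-_{i-1},R^-_i),\qquad J_j=[R^+_j-(x^v_j-u),\,R^+_j)\subseteq[R^+_{j-1},R^+_j).$$
The intervals $I_i$ partition $[0,R_n^-)$ and have length at most $u$. The intervals $J_j$ are disjoint and have length at most $L$. Both families are arranged from left to right in the order of their periods.

Let $m_{ij}$ be the length of $I_i\cap J_j$, and say that $i$ *meets* $j$ if $m_{ij}>0$. Then
$$\sum_i m_{ij}=x^v_j-u\le L,\qquad \sum_j m_{ij}\le x^u_i-x^v_i\le u.\tag{3.1}$$
For $j\le t<i$, the sets $I_i\cap J_j$ are disjoint subsets of $[R^-_t,R^+_t)$, which has length $(s^v_t-s^u_t)^+$. This observation and its symmetric counterpart give
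$$\sum_{j\le t<i}m_{ij}\le s^v_t,\qquad \sum_{i\le t<j}m_{ij}\le s^u_t.\tag{3.2}$$
The arrangement of the intervals also gives the following *order property*. If $i$ meets two donors $j<j'$, then $i$ is the last receiver that meets $j$ and the first receiver that meets $j'$.

Let $p_t=p'_t+\sum_{r\ge t}h_r$. Moving one unit of production from $j$ to $i$ changes the production and holding cost by $p_i-p_j$. We define
$$w_{ij}=(p_i-p_j)^+,\qquad W_i=f_i+\sum_jw_{ij}m_{ij}.$$
For $b\ge0$, a *$b$-transfer* is an array $g_{ij}\ge0$ that vanishes whenever $m_{ij}=0$ and satisfies, for every donor $j$,
$$\sum_{i>t}g_{ij}\le\sum_{i>t}m_{ij}\qquad(t=0,\dots,n),\tag{3.3}$$
$$\sum_i(m_{ij}-g_{ij})\le b,\qquad g_{ij}\le m_{ij}+b\ \text{ for all }i.\tag{3.4}$$
It *uses* receiver $i$ if $g_{ij}>0$ for some $j$.

**Proposition 3.** *We have $\sum_iW_i\le\varphi(u)$. Moreover, every $b$-transfer $g$ satisfies*
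$$\varphi(u+b)\le\varphi(v)+\sum_{i\text{ used by }g}f_i+\sum_{i,j}w_{ij}g_{ij}.\tag{3.5}$$

*Proof.* In $\mathbf x^u$, move $m_{ij}$ units from $i$ to $j$ whenever $p_i>p_j$, ignoring capacity. By (3.1) and (3.2), production and stock remain nonnegative, and hence so does their cost. This cost has decreased by $\sum_{i,j}w_{ij}m_{ij}$, so it was initially at least that amount. Every receiver also has $y^u_i=1$. This proves the first statement.

For the second statement, start from $\mathbf x^v$ and move $g_{ij}$ units from $j$ to $i$ for all $i$ and $j$. By (3.3) and (3.2), the stock in period $t$ is at least $s^v_t-\sum_{j\le t<i}g_{ij}\ge0$.

By (3.1), (3.3) with $t=0$, and (3.4), each donor now produces between $u$ and $u+b$. If receiver $i$ meets both $j$ and a later donor, the order property and (3.3) with $t=i-1$ give $g_{ij}\le m_{ij}$. Hence $g_{ij}>m_{ij}$ holds for at most one $j$, and receiver $i$ produces at most $x^v_i+\sum_jm_{ij}+b\le u+b$. All other periods produce at most $u$. Adding setups in the used receivers gives a feasible plan whose cost is at most the right-hand side of (3.5). $\square$

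We call a vector $\sigma=(\sigma_i)$ *attainable at $\lambda$* if
$$\varphi(\lambda)\le\varphi(v)+\sum_i(1-\sigma_i)W_i.\tag{3.6}$$
Thus, $\sigma_i$ is the fraction of $W_i$ that is saved. The set of attainable vectors is convex, is closed under decreasing coordinates, and grows with $\lambda$.

Call a set $K$ of receivers *$b$-removable* if $\sum_{i\in K}m_{ij}\le b$ for every donor $j$. In this case, its indicator vector $\mathbf 1_K$ is attainable at $u+b$. To see this, apply Proposition 3 with $g_{ij}=0$ for $i\in K$ and $g_{ij}=m_{ij}$ otherwise.

Let $\delta_i=u-\max_jm_{ij}\ge0$, where an empty maximum is zero.

**Proposition 4.** *The following vectors are attainable.*

(i) *For $u\le\lambda\le v$, the constant vector $(\lambda-2u)/L$ is attainable at $\lambda$.*

(ii) *Let $\ell\ge2$ be an integer, let $Q\ge L/\ell$, and let $S=\{i:u-\delta_i\le Q\}$. Then $(1-1/\ell)\mathbf 1_S$ is attainable at $u+(\ell-1)Q$. In particular, the constant vector $1-1/\ell$ is attainable at $\max\{\ell u,\ u+(\ell-1)L/\ell\}$.*

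(iii) *If $b>0$ and $2(u-b)\ge L$, then the vector $\sigma_i=(1-\delta_i/b)^+$ is attainable at $2u+b$.*

*Proof.* (i) If $\lambda\le2u$, the claim follows because the empty set is $0$-removable. Otherwise, let $b=\lambda-u\le L$, choose $\xi$ uniformly in $[0,L)$, and set
$$U=\xi+[0,b)+L\mathbb Z,\qquad K=\{i:I_i\subseteq U\}.$$
An interval of length at most $L$ intersects $U$ in measure at most $b$, so $K$ is $b$-removable. Each receiver belongs to $K$ with probability at least $(b-u)/L$. Taking expectations proves the claim.

(ii) Let $b=(\ell-1)Q$. We construct $b$-transfers $g^1,\dots,g^\ell$. For $i\notin S$, let $g^r_{ij}=m_{ij}$ for all $r$. The entries with $i\in S$ are zero unless specified below.

Fix a donor $j$, and let $\Delta=\sum_{i\in S}m_{ij}-b$. Then $\Delta\le L-b\le Q$. If $\Delta\le0$, conditions (3.3) and (3.4) already hold for $j$. Otherwise, let $i^*\in S$ be the first receiver for which
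$$\eta:=\sum_{i\in S,\ i\le i^*}m_{ij}-b>0.$$
We have $\eta\le\Delta$. Because every term of this sum is at most $Q$, at least $\ell$ terms are positive. Among the corresponding receivers, let $i_1,\dots,i_\ell$ be those with the $\ell$ smallest values of $w_{ij}$, in nondecreasing order. The cheapest way to distribute $(\ell-1)Q+\eta$ units, with at most $Q$ per receiver, is to fill them in this order. Therefore,
$$Q\sum_{r<\ell}w_{i_rj}+\eta\,w_{i_\ell j}\le\sum_{i\in S,\ i\le i^*}w_{ij}m_{ij}.\tag{3.7}$$

For $r<\ell$, set $g^r_{i_rj}=\Delta$. For the last transfer, set $g^\ell_{i_\ell j}=\eta$, and set $g^\ell_{ij}=m_{ij}$ for $i\in S$ with $i>i^*$. Each transfer sends exactly $\Delta\le b$ units from $j$ to $S$, so (3.4) holds. Condition (3.3) holds term by term if $t\ge i^*$. If $t<i^*$, it holds because the choice of $i^*$ gives $\sum_{i\in S,\,i\ge i^*}m_{ij}\ge\Delta$. By (3.7) and $\Delta\le Q$,
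$$\sum_{r=1}^\ell\sum_{i\in S}w_{ij}g^r_{ij}\le\sum_{i\in S}w_{ij}m_{ij}.\tag{3.8}$$

For each donor, the $\ell$ columns $(g^r_{ij})_{i\in S}$ have disjoint supports, and their labels $r$ may be permuted freely. We choose these permutations in increasing order of the donors. By the order property, at most one receiver that meets the current donor also meets an earlier donor. If both an earlier donor and the current donor send production to this receiver, we give the two columns concerned the same label. In the end, each receiver of $S$ is used by at most one transfer.

Averaging (3.5) over the $\ell$ transfers and applying (3.8) gives
$$\varphi(u+b)\le\varphi(v)+\sum_{i\notin S}W_i+\frac1\ell\sum_{i\in S}W_i.$$
The particular case follows with $Q=\max\{u,L/\ell\}$.

(iii) Call receiver $i$ *heavy* if $\delta_i<b$. For such a receiver, choose a donor $j(i)$ with $m_{i,j(i)}=u-\delta_i>L/2$. By (3.1), distinct heavy receivers have distinct donors $j(i)$. Let
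$$\delta_i^-=\sum_{j<j(i)}m_{ij},\qquad\delta_i^+=\sum_{j>j(i)}m_{ij},$$
so that $\delta^-_i+\delta^+_i\le\delta_i$. Choose $\xi$ uniformly in $[0,b]$, and let $K$ consist of the heavy receivers with $\delta^-_i\le\xi\le b-\delta^+_i$. Then $\Pr(i\in K)\ge(1-\delta_i/b)^+$ for every receiver.

Consider the members of $K$ that meet a donor $j$. At most one has $j(i)=j$, and its overlap with $j$ is at most $u$. By the order property, at most one has $j(i)>j$, and its overlap is at most $\xi$. Similarly, at most one has $j(i)<j$, and its overlap is at most $b-\xi$. Thus, $K$ is $(u+b)$-removable, and taking expectations completes the proof. $\square$

**Example** We illustrate construction (ii) with the demands $\mathbf d=(11,7,20,5,3)$ used in [5]. Suppose that $u=15$, $v=43$, $\mathbf x^u=(15,9,14,5,3)$ and $\mathbf x^v=(43,0,0,0,3)$. Period 1 is the only donor, and its overlaps with receivers 2, 3 and 4 are 9, 14 and 5. For $\ell=2$ and $Q=15$, we have $\Delta=13$, $i^*=3$ and $\eta=8$. If $w_{21}\le w_{31}$, the two transfers give the plans $(30,13,0,0,3)$ and $(30,0,8,5,3)$. Both have capacity $2u$, and they share no receiver. The cheaper one costs at most $\varphi(v)+\varphi(u)/2$.

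### 3.3. Rounding the capacity

Let $\Lambda$ be a random variable such that $1/\Lambda$ is uniform on $[1/V,1]$, an interval of length $1/(2\rho)$. Then $\Lambda$ has density $2\rho/\lambda^2$ on $[1,V]$, and
$$\mathbb E\,\Lambda=2\rho\ln V=\rho.\tag{3.9}$$
Multiplying the capacity by $\Lambda$ therefore multiplies its expected cost by $\rho$. The next result gives the same factor for the operating cost.

**Proposition 5.** *Let $0<u<1<v$ and $\varphi(u)<\infty$. Let $\theta=(v-1)/(v-u)$, so that $\theta u+(1-\theta)v=1$. Then*
$$\mathbb E\,\varphi(\Lambda)\le\rho\big(\theta\varphi(u)+(1-\theta)\varphi(v)\big).\tag{3.10}$$

*Proof.* We first assume that $v\ge V$. Define
$$q=\rho(1-\theta)=\frac{\rho(1-u)}L,\qquad\kappa=1-\rho\theta=q-\gamma.$$
If $\kappa\le0$, then (3.10) follows from $\varphi(\Lambda)\le\varphi(u)$. We therefore assume that $\kappa>0$. Since $\theta$ increases with $v$, we have $\rho\theta\ge\rho(V-1)/(V-u)=V/(2(V-u))$. Hence
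$$0<\kappa\le\frac{V-2u}{2(V-u)}<\frac12.\tag{3.11}$$
In particular, $u<V/2$ and $q<1$.

It suffices to find an event $\mathcal E$, and on this event a vector $\sigma(\Lambda)$ attainable at $\Lambda$, such that
$$\kappa\le\Pr(\mathcal E)\le q,\qquad\mathbb E[\sigma_i(\Lambda)\mathbf 1_{\mathcal E}]\ge\kappa\ \text{ for every receiver }i.\tag{3.12}$$
Indeed, let $H=\Pr(\mathcal E)$. We use (3.6) on $\mathcal E$ and $\varphi(\Lambda)\le\varphi(u)$ elsewhere. Proposition 3 then gives
$$\mathbb E\,\varphi(\Lambda)\le(1-H)\varphi(u)+H\varphi(v)+(H-\kappa)\sum_iW_i\le(1-\kappa)\varphi(u)+q\varphi(v),$$
which is (3.10).

For $r\in[0,1]$, the event $\mathcal E_r=\{\Lambda\ge2\rho/(\beta+r)\}$ has probability $r$. For $w>0$, define
$$G(w)=\frac{2\rho}w-\beta=\frac{\beta(V-w)}w.$$
The function $G$ is decreasing, $G(1)=1$, and $\Lambda\ge w$ holds throughout $\mathcal E_r$ whenever $G(w)\ge r$. We establish (3.12) in three cases, which together cover all possibilities.

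**1.** Suppose that $L\ge5\rho/3$, so that $q\le3/5$. Take $\mathcal E=\mathcal E_q$ and use Proposition 4(i). The conditional mean of $1/\Lambda$ on $\mathcal E_q$ is $(\beta+q/2)/(2\rho)$. By Jensen's inequality,
$$\mathbb E[\Lambda\mid\mathcal E_q]\ge\frac{2\rho}{\beta+0.3}>1.38.$$
Consequently,
$$\mathbb E[\sigma_i(\Lambda)\mathbf 1_{\mathcal E}]\ge\frac{q\,(2(1-u)-0.62)}L\ge\frac{2q^2-0.372q}{\rho}\ge q-\gamma=\kappa.$$
The last inequality is equivalent to $2q^2-(\rho+0.372)q+\rho\gamma\ge0$. It holds for all $q$ because $(\rho+0.372)^2<2.70<8\rho\gamma$.

**2.** Suppose that $L<5\rho/3$ and $G(2u)\ge2\kappa$. We first show that $G(u+L/2)\ge2\kappa$. Note that
$$u+\frac L2=1+\frac L\rho\Big(\frac\rho2-q\Big).$$
If $q\ge\rho/2$, this is at most 1, and the claim follows from $2\kappa<1$. Otherwise, the arithmetic–geometric mean inequality gives
$$(2q+1)\Big(u+\frac L2\Big)\le\frac56(2q+1)\Big(\frac65+\rho-2q\Big)\le\frac5{24}\Big(\frac{11}5+\rho\Big)^2<2.51<2\rho.$$
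Hence $G(u+L/2)\ge2q+1-\beta=2\kappa$. By Proposition 4(ii) with $\ell=2$, the constant vector $1/2$ is attainable throughout $\mathcal E_{2\kappa}$. If $\kappa\le\gamma$, then $2\kappa\le q$, and $\mathcal E=\mathcal E_{2\kappa}$ satisfies (3.12).

If $\kappa>\gamma$, let $r=3(\kappa-\gamma)$. Since $\gamma<\kappa<1/2<2\gamma$, we have $0<r<q<2\kappa$. By (3.11) and $\gamma>1/4$,
$$0<r<3\Big(\kappa-\frac14\Big)\le\frac{3(V-3u)}{4(V-u)}.$$
It follows that $V>3u$, and then $r<3(V-3u)/(8u)<G(3u)$, because $\beta>3/2$.

Moreover, $u+2L/3=u+(1-u)\cdot2\rho/(3q)$ lies between $1$ and $2\rho/(3q)$. Since $\beta<6\gamma$ and $r=3q-6\gamma<1$, we obtain
$$G(u+2L/3)\ge\min\{1,\,3q-\beta\}\ge r.$$
By Proposition 4(ii) with $\ell=3$, the constant vector $2/3$ is attainable throughout $\mathcal E_r$. Take $\mathcal E=\mathcal E_q$, with $\sigma=2/3$ on $\mathcal E_r$ and $\sigma=1/2$ on $\mathcal E_q\setminus\mathcal E_r$. The expectation in (3.12) equals $q/2+r/6=\kappa$.

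**3.** Suppose that $G(2u)<2\kappa$. Together with (3.11), this gives $2u>\beta(V-u)$. Since $\beta>3/2$, we obtain $u>3V/7>0.7$. The assumption can also be written as $\rho/u-1<2q$, which gives
$$\frac Lu<\frac{2\rho(1-u)}{\rho-u}<\frac{0.6\rho}{\rho-0.7}<\frac32.$$
Here we used that $(1-u)/(\rho-u)$ decreases with $u$.

Let $b=\frac23(V-2u)$. Then $0<b<2u/9$, and hence
$$2(u-b)>\frac{14u}9>L,\qquad 2u-b>\frac{16u}9>1.$$
By (3.11) and $u<V/2$, we also have $\kappa<(V-2u)/V<1/7$. Therefore,
$$\frac\kappa b<\frac3{2V}<\frac\beta V=\frac{2\rho}{V^2},$$
and the last quantity is the minimum density of $\Lambda$.

Using an additional random draw, we can thus choose an event $\mathcal E$ such that the law of $\Lambda$, restricted to $\mathcal E$, has density $\kappa/b$ on $[2u-b,V]$ and zero elsewhere. This interval has length $5b/2$, so $\Pr(\mathcal E)=5\kappa/2$. Since $3\kappa/2<3/14<\gamma$, we have $\kappa\le\Pr(\mathcal E)\le q$.

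If $\Lambda\in[2u-b,2u+b)$, apply Proposition 4(ii) with $\ell=2$ and $Q=\Lambda-u\ge L/2$. It gives $\sigma_i=1/2$ whenever $\Lambda\ge2u-\delta_i$, that is, on an interval of length $b+\min\{\delta_i,b\}$, and $\sigma_i=0$ otherwise. On the remaining interval $[2u+b,V]$, which has length $b/2$, apply Proposition 4(iii). For every receiver,
$$\mathbb E[\sigma_i(\Lambda)\mathbf 1_{\mathcal E}]=\frac\kappa b\left(\frac{b+\min\{\delta_i,b\}}2+\frac b2\Big(1-\frac{\delta_i}b\Big)^+\right)=\kappa.$$
This completes the proof for $v\ge V$.

It remains to consider $v<V$. Let $F=\Pr(\Lambda<v)=2\rho(v-1)/v$. If $v\le2u$, then $F\le\rho\theta$, and monotonicity gives
$$\mathbb E\,\varphi(\Lambda)\le\varphi(v)+F\big(\varphi(u)-\varphi(v)\big)\le\rho\varphi(v)+\rho\theta\big(\varphi(u)-\varphi(v)\big),$$
which is (3.10).

If $v>2u$, let $r=v/V$ and $\tau=v/(2L)$. We apply the part already proved to the value function $C\mapsto\varphi(rC)$ and the capacities $u/r<1<V$. This gives
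$$\mathbb E\,\varphi(r\Lambda)\le\tau\varphi(u)+(\rho-\tau)\varphi(v).$$
The variable $1/(r\Lambda)$ is uniform on $[1/v,V/v]$. Conditional on $\Lambda<v$, the variable $1/\Lambda$ is uniform on $(1/v,1]$ and is therefore stochastically smaller. Since $\varphi$ is nonincreasing, $\mathbb E[\varphi(\Lambda)\mid\Lambda<v]\le\mathbb E\,\varphi(r\Lambda)$. Using $F\tau=\rho\theta$, we conclude that
$$\mathbb E\,\varphi(\Lambda)\le F\,\mathbb E\,\varphi(r\Lambda)+(1-F)\varphi(v)\le\rho\theta\varphi(u)+(1+F\gamma-\rho\theta)\varphi(v).$$
Because $1+F\gamma\le\rho$, inequality (3.10) follows. $\square$

*Proof of Theorem 1.* Consider a point that satisfies (2.4) with $k=1$, and let $\bar c_\omega$ be its operating cost in scenario $\omega$. Its capacity is positive because $d_1^\omega>0$. By changing units, we may assume that $\bar C=1$.

Fix $\omega$, and write the corresponding part of the point as a convex combination of points of $X^\omega$ with weights $\mu_r$ and capacities $C_r$. Then
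$$\bar c_\omega\ge\sum_r\mu_r\varphi_\omega(C_r),\qquad\sum_r\mu_r=1,\qquad\sum_r\mu_rC_r=1.$$
Minimize the first sum over $\mu\ge0$ subject to the two equations. An optimal basic solution is supported either on one capacity equal to 1 or on two capacities $u<1<v$. Monotonicity in the first case and Proposition 5 in the second give $\mathbb E\,\varphi_\omega(\Lambda)\le\rho\bar c_\omega$.

The distribution of $\Lambda$ does not depend on $\omega$. Together with (3.9), this yields
$$\mathbb E\Big[na\Lambda+\sum_\omega\pi_\omega\varphi_\omega(\Lambda)\Big]\le\rho\Big(na+\sum_\omega\pi_\omega\bar c_\omega\Big)=\rho\bar z.$$
Some capacity in $[1,V]$ therefore has total cost at most $\rho\bar z$. Proposition 2 shows that the constant is best possible. $\square$

**Remark** By [6] (see also Theorems 1 and 3 in the arXiv version of [7]), $z_1$ equals both the nonanticipative Lagrangian dual bound and the bound given by all Lagrangian cuts. Theorem 1 therefore gives the exact worst-case ratio of these two bounds for (2.3).

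**Remark** The lot-sizing structure is essential for the constant $\rho$. Take $na=1$ and the abstract recourse functions that equal 1 for $0\le C<D$ and 0 for $C\ge D$, where $D$ is uniform on $(0,1]$. The optimum is 1, while separate convexification at $\bar C=1/e$ gives $\bar C+\int_{\bar C}^1(1-\bar C/D)\,dD=1-1/e$. The ratio $e/(e-1)$ is the worst possible for nonnegative nonincreasing recourse functions. Indeed, if $1/\Lambda$ is uniform on $[1/e,1]$, then $\mathbb E\,\Lambda=\frac e{e-1}$ and $\Pr(\Lambda<v)\le\frac e{e-1}(1-1/v)\le\frac e{e-1}\theta$, so the argument given above for $v\le2u$ applies to all $u$ and $v$.

## 4. Extension to cuts on several scenarios

Theorem 1 shows that a better guarantee requires inequalities that link scenarios. We now determine, up to a constant factor, how the gap depends on the number of linked scenarios. The upper bound uses a standard Carathéodory argument. The lower bound uses the nested structure that underlies the mixing inequalities of Günlük and Pochet [13].

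**Theorem 6.** *Let $k\ge1$. Every instance of (2.3) with nonnegative costs satisfies $z^*\le(1+1/k)z_k$. For the instances $\mathcal I_M$,*
$$\liminf_{M\to\infty}\frac{z^*}{z_k}\ge1+\frac1{4k+3}.$$

*Proof.* If $a=0$, a sufficiently large capacity lets every scenario use its cheapest plan, so $z_k=z^*$. The case $z^*=0$ is also immediate. Otherwise, let
$$\Delta=\frac{z^*}{k+1},\qquad C_r=\frac{r\Delta}{na}\quad(r=0,\dots,k),\qquad\Phi=\sum_\omega\pi_\omega\varphi_\omega.$$
Let $\mathcal R$ be the set of indices $r\in\{1,\dots,k\}$ with $\Phi(C_r)<\infty$. Consider a point that satisfies (2.4), with capacity $\bar C$ and operating costs $\bar c_\omega\ge0$. The linear program
$$\min\Big\{\sum_\omega\pi'_\omega\bar c_\omega\ :\ \pi'\ge0,\ \ \sum_\omega\pi'_\omega\varphi_\omega(C_r)=\Phi(C_r)\text{ for }r\in\mathcal R\Big\}$$
has the feasible solution $\pi$. It therefore has an optimal basic solution $\pi'$ with at most $|\mathcal R|$ positive entries. Let $T$ be its support. If $|\mathcal R|<k$, add to $T$ a scenario that is infeasible at $C_{r_0}$, where $r_0$ is the largest index in $\{1,\dots,k\}\setminus\mathcal R$. Then $|T|\le k$.

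We claim that
$$naC+\sum_{\omega\in T}\pi'_\omega c_\omega(\mathbf x^\omega,\mathbf y^\omega)\ge k\Delta\tag{4.1}$$
is valid for $X^T$, where $X^\emptyset=\{C:C\ge0\}$. This is clear if $C\ge C_k$. Otherwise, $C_{r-1}\le C<C_r$ for some $r$, and feasibility for $T$ implies that $r\in\mathcal R$. The left-hand side of (4.1) is then at least
$$naC_{r-1}+\Phi(C_r)=naC_r+\Phi(C_r)-\Delta\ge z^*-\Delta=k\Delta.$$
The given point satisfies (4.1), and $\sum_\omega\pi'_\omega\bar c_\omega\le\sum_\omega\pi_\omega\bar c_\omega$. Its cost is therefore at least $kz^*/(k+1)$, which proves the upper bound.

For the lower bound, consider $\mathcal I_M$. In scenario $\omega$, give weight $D_\omega-1$ to the two-lot plan and weight $2-D_\omega$ to the one-lot plan. Set
$$\bar C=\frac32-\frac1{2(k+1)}.$$
To verify (2.4), fix $T$ with $|T|\le k$ and choose $\xi$ uniformly in $[1,2]$. Let $C$ be the largest element of $\{1\}\cup\{D_\omega:\omega\in T\}$ that does not exceed $\xi$. Scenario $\omega\in T$ uses its one-lot plan if $D_\omega\le\xi$, and its two-lot plan otherwise. This defines a random point of $X^T$ in which the plans have the required weights.

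The values $D_\omega$ with $\omega\in T$ divide $[1,2]$ into at most $k+1$ intervals. The quantity $\mathbb E(\xi-C)$ is half the sum of their squared lengths, and hence is at least $1/(2(k+1))$. Thus, $\mathbb E\,C\le\bar C$. Since increasing the capacity preserves feasibility, (2.4) holds. The cost of the point is $\bar C+(M+1)/(2M)$, which tends to $2-1/(2(k+1))$. As $z^*=2$, the result follows. $\square$

## 5. Concluding remarks

For two-stage stochastic CALS with nonnegative costs, the worst-case ratio of the complete family of single-scenario cuts is exactly $\sqrt e/(2\sqrt e-2)$. Even a complete description of the deterministic CALS hull, used as proposed in [5], would leave root gaps approaching 21.3% on some instances. To guarantee a ratio of $1+\varepsilon$ by cuts in the original variables, it is necessary and sufficient to allow $\Theta(1/\varepsilon)$ scenarios per cut.

Several questions remain. Our upper bounds concern complete families of cuts, and we do not claim them for the $(\ell,S,A,B)$ inequalities alone. It would be useful to find an explicit family with a fast separation algorithm that attains $\rho$. The exact ratio for $k\ge2$ is also open, as is the ratio when the setup cost is the same in all periods.

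## References

1. M. Florian, M. Klein, Deterministic production planning with concave costs and capacity constraints, *Manag. Sci.*, **18** (1971), 12–20.
2. Y. Pochet, L. A. Wolsey, Lot-sizing with constant batches: Formulation and valid inequalities, *Math. Oper. Res.*, **18** (1993), 767–785.
3. A. Atamtürk, D. S. Hochbaum, Capacity acquisition, subcontracting, and lot sizing, *Manag. Sci.*, **47** (2001), 1081–1100.
4. H. Li, J. Meissner, Capacitated dynamic lot sizing with capacity acquisition, *Int. J. Prod. Res.*, **49** (2011), 4945–4963.
5. J. Guo, M. Zhang, On lot sizing with capacity acquisition, research article, AIMS Press, 2026.
6. C. C. Carøe, R. Schultz, Dual decomposition in stochastic integer programming, *Oper. Res. Lett.*, **24** (1999), 37–45.
7. R. Chen, J. Luedtke, On generating Lagrangian cuts for two-stage stochastic integer programs, *INFORMS J. Comput.*, **34** (2022), 2332–2349. arXiv:2106.04023.
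8. S. S. Dey, M. Molinaro, Q. Wang, Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs, *Math. Oper. Res.*, **43** (2018), 304–332. arXiv:1601.00198.
9. S. S. Dey, M. Molinaro, J. Xu, Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs, preprint, 2026. arXiv:2604.23383.
10. B. Sandıkçı, N. Kong, A. J. Schaefer, A hierarchy of bounds for stochastic mixed-integer programs, *Math. Program.*, **138** (2013), 253–272.
11. A. R. Karlin, M. S. Manasse, L. A. McGeoch, S. Owicki, Competitive randomized algorithms for nonuniform problems, *Algorithmica*, **11** (1994), 542–571.
12. R. Levi, R. Roundy, D. Shmoys, M. Sviridenko, A constant approximation algorithm for the one-warehouse multiretailer problem, *Manag. Sci.*, **54** (2008), 763–776.
13. O. Günlük, Y. Pochet, Mixing mixed-integer inequalities, *Math. Program.*, **90** (2001), 429–457.
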